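# Exact Worst-Case Rates of Independent Policy Optimization in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization in which each agent updates its policy at each state from its own exact advantages, by an arbitrary deterministic rule. For every rule satisfying a mild responsiveness condition, we determine the worst-case normalized duality gap after $K$ iterations over all finite zero-sum Markov games with bounded advantages. It equals exactly twice a weighted adversarial regret of the rule. In turn-based games with $m$ actions, the optimal rate is $\sqrt{2\ln m/K}$, and natural policy gradient (NPG) attains it, including the asymptotic constant. With simultaneous moves, no responsive rule has a vanishing game-independent rate, even in two-agent Markov potential games. The same construction embeds every P-matrix linear complementarity problem in a turn-based game, preserving the dynamics of every rule. It also gives single games in which constant-step methods cycle forever, and a single game in which projected Q ascent fails for all small step sizes.

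## 1 Introduction

Sun et al. [1] ask whether independent learners can converge as fast as a single agent. They prove an $\mathcal O(1/\epsilon)$ iteration bound for independent NPG in Markov potential games (MPGs). The bound depends on the game through a distribution mismatch coefficient, a suboptimality gap, a lower bound on the probability of greedy actions, and the discount factor. Their closing discussion asks about more general stochastic games and points to a zero-sum board game as a place where the algorithm fails.

A single agent has a guarantee that needs none of these quantities. If advantages are bounded and a no-regret learner runs at every state, the per-step loss in value is at most the average regret [2]. One might expect this reduction to be wasteful, because the advantages come from a fixed game and not from an adversary. Indeed, in matrix games, self-play can be much faster than adversarial learning [3].

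We show that in Markov games a weighted form of the reduction is exactly tight, for each algorithm separately. This identifies when several agents can match one.

**Table 1.** Worst-case value of $(1-\gamma)\times$ gap after $K$ iterations, with advantages of range at most one. The second row uses the duality gap, and its $o(1)$ refers to $K\to\infty$ followed by $m\to\infty$.

| Setting | Every responsive rule | NPG |
|---|---|---|
| Single agent | $\ge 1/(5\sqrt{K+1})$ | $\le\sqrt{2\ln m/K}$ |
| Turn-based zero-sum | $\ge(1-o(1))\sqrt{2\ln m/K}$ | $\le\sqrt{2\ln m/K}$ |
| Two-agent MPG, $m=2$ | $\ge 1/61$ | no vanishing rate |
| Simultaneous zero-sum, $m=2$ | $\ge 1/61$ | no vanishing rate |

**Contributions.** The main result is the exact formula of Theorem 3.3. It allows arbitrary memory, step sizes, optimism and output averaging. Corollary 3.4 and Theorem 3.7 give Table 1. The dividing line in the table is simultaneous play, not competition.

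These worst cases range over all state spaces and discount factors. We also prove results about infinite runs in a fixed game. Theorem 3.8 shows that a rule solves all two-action turn-based zero-sum games if and only if it solves all P-matrix linear complementarity problems. Section 4 proves non-convergence for two broad families of methods. Proofs not given in the text are in the appendix.

### 1.1 Related Literature

**Markov Potential Games.** Convergence of independent policy gradient methods is proved in [1, 4, 5, 6], with rates that depend on the game. Anagnostides et al. [7] prove exponential lower bounds for follow-the-regularized-leader (FTRL) in potential games. Our lower bound uses many states, but it has two agents with two actions each and covers every responsive rule.

**Policy Gradient in Zero-Sum Games.** Known guarantees use two time scales [8], or optimism together with a separate value estimate [9, 10]. Simultaneous policy iteration can cycle [11, 12], whereas single-agent policy mirror descent converges at every constant step size [13]. Cai et al. [14] show that a broad class of algorithms that do not forget quickly has slow last-iterate convergence in matrix games. Section 4.2 exhibits an opposite effect in turn-based games.

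**Techniques.** Our upper bound is the reduction of [2], applied to both agents. Lemma 3.1 adapts the self-generation and tangent-hyperplane arguments of repeated game theory [15, 16]. There, coordinates are the players' payoffs. Here they are the values of one state at different iterations. The reduction from turn-based games to P-matrix problems is known [17, 18]; Theorem 3.8 adds a converse that preserves the dynamics. The regret bounds for experts are classical [19].

## 2 Problem Formulation

We consider two-agent games with a finite state space $\mathcal S$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Agent 1 chooses $a\in\mathcal A$ and agent 2 chooses $b\in\mathcal A$, where $|\mathcal A|=m\ge2$. They receive $r(s,a,b)$ and $\sigma r(s,a,b)$, respectively.

The game is zero-sum if $\sigma=-1$. It is an MPG with potential $r$ if $\sigma=1$. It is *turn-based* if, at each state, $r$ and $P$ depend on the action of only one agent, called the mover. If the mover is always agent 1, the game is a Markov decision process (MDP).

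For $\pi=(\pi_1,\pi_2)$, let $V^\pi$ be the discounted value of $r$, and let
$$A^\pi(s,a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V^\pi(s')-V^\pi(s).$$
Functions of actions are extended to mixed actions by taking expectations. The marginalized advantages are
$$\bar A_1^\pi(s,\cdot)=A^\pi(s,\cdot,\pi_2(s)),\qquad \bar A_2^\pi(s,\cdot)=\sigma A^\pi(s,\pi_1(s),\cdot).$$
The *range* of an array is its largest entry minus its smallest.

**Definition 2.1.** A *rule* $\mathcal L$ is a sequence of maps $\mathcal L_k:(\mathbb R^m)^k\to\Delta(\mathcal A)$, $k\ge0$. Its run in a game is
$$\pi_i^k(s)=\mathcal L_k\big(\bar A_i^{\pi^0}(s,\cdot),\dots,\bar A_i^{\pi^{k-1}}(s,\cdot)\big).$$

When a rule plays $x^k$, *feeding* it a payoff vector $q^k$ means giving it the input $g^k=q^k-\langle x^k,q^k\rangle\mathbf 1$. Independent NPG is $x^{k+1}\propto x^k\exp(\lambda_kg^k)$, where $\lambda_k=\eta/(1-\gamma)$ in the notation of [1]. Projected Q ascent [5] projects $x^k+\lambda_kg^k$ onto the simplex. Both start from the uniform distribution.

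**Definition 2.2.** A rule is *responsive* if for all $j<k$ there are payoff vectors $q$ of arbitrarily small range with the following property. If the rule is fed $q$ in round $j$ and zero in every other round before $k$, then $\langle x^k-x^j,q\rangle>0$.

NPG and projected Q ascent with positive step sizes are responsive. So are their optimistic versions and regret matching.

### 2.1 Optimality Conditions

Let $\text{NE-gap}(\pi)$ be the largest gain that one agent can obtain at $\rho$ by deviating from $\pi$. In zero-sum games we also use the duality gap
$$\text{D-gap}(\pi)=\max_{\pi_1'}V^{\pi_1',\pi_2}(\rho)-\min_{\pi_2'}V^{\pi_1,\pi_2'}(\rho),$$
which lies between the NE-gap and twice the NE-gap.

A run is *normalized for $K$ rounds* if $A^{\pi^k}(s,\cdot,\cdot)$ has range at most one for all $s$ and all $k<K$. This fixes the unit of payoff. A run with range $B$ becomes normalized after rescaling the rewards and the rule, and its gap is divided by $B$.

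Let $\mathcal C$ be either the class of all zero-sum games or the class of turn-based zero-sum games. Define
$$W_K^{\mathcal C}(\mathcal L)=\sup\ (1-\gamma)\,\text{D-gap}(\pi^K).$$
The supremum is over all games in $\mathcal C$, with any $\mathcal S$, $\gamma$ and $\rho$, in which the run of $\mathcal L$ is normalized for $K$ rounds.

## 3 Main Results

### 3.1 Warm-Up: Games with Prescribed Advantages

All of our games come from one geometric lemma, in which states are points on a large sphere.

**Lemma 3.1.** *Let $\mathcal D$ be a family of maps $d:\mathcal A^2\to\mathbb R^n$. Suppose that for every $\omega\ne0$ some $d\in\mathcal D$ satisfies $\langle\omega,d(a,b)\rangle<0$ for all $(a,b)$.*

*Then there are a finite set $\mathcal S\subset\mathbb R^n$ with $0$ in the interior of its convex hull, maps $d_s\in\mathcal D$ for $s\in\mathcal S$, and $\gamma_0<1$ with the following property. For each $\gamma\in[\gamma_0,1)$, some kernel $P$ with positive entries satisfies*
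$$\gamma\sum_{s'}P(s'|s,a,b)\,s'=s+d_s(a,b).\tag{1}$$
*Moreover, $P(\cdot|s,a,b)$ depends on $(a,b)$ only through $d_s(a,b)$.*

Fix a finite index set $T$ containing $0$. A *block* is a family $(p^\tau,A^\tau)_{\tau\in T}$, where $p^\tau$ is a pair of mixed actions and $A^\tau:\mathcal A^2\to\mathbb R$ satisfies $A^\tau(p^\tau)=0$. It is *one-sided* if its arrays all depend only on $a$, or all only on $b$.

Call $\omega\in\mathbb R^T$ *balanced* if it is nonzero and its entries sum to zero. A block *answers* $\omega$ at $v\in\mathbb R^T$ if
$$\sum_{\tau\in T}\omega_\tau\big(v_\tau+A^\tau(a,b)\big)<0\qquad\text{for all }(a,b).\tag{2}$$

**Lemma 3.2.** *Let $v_0=0$, and suppose that every balanced vector is answered at $v$ by a block from a given family. Then, for all $\gamma$ close to one, there is a finite game with positive transition probabilities in which each state $s$ carries a block $(p_s^\tau,A_s^\tau)_\tau$ of the family. The policies $p^\tau:s\mapsto p_s^\tau$ satisfy*
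$$A^{p^\tau}(s,\cdot,\cdot)=A_s^\tau,\qquad \Big|V^{p^\tau}(s)-\frac{v_\tau}{1-\gamma}\Big|\le R,$$
*where $R$ does not depend on $\gamma$. The reward at $s$ is $A_s^0$. If the blocks are one-sided, the game is turn-based.*

### 3.2 Zero-Sum Markov Games

A *trace* of length $K$ is a possible history of one state when an adversary chooses the advantages. It consists of arrays $A^0,\dots,A^{K-1}$ of range at most one with $A^k(x^k,y^k)=0$, where for $0\le k\le K$
$$x^k=\mathcal L_k\big((A^j(\cdot,y^j))_{j<k}\big),\qquad y^k=\mathcal L_k\big((\sigma A^j(x^j,\cdot))_{j<k}\big).$$
For the turn-based class we allow only one-sided traces. Define
$$\mathcal R_K^{\mathcal C}(\mathcal L)=\inf_{w\in\mathbb R^K,\ \sum_kw_k=1}F(w),\qquad F(w)=\sup_{\text{traces}}\ \max_a\sum_{k<K}w_kA^k(a,y^K).\tag{3}$$

In the turn-based class, $F$ involves only one copy of the rule. Feed it $q^0,\dots,q^{K-1}\in[0,1]^m$ and put $\bar g=\sum_kw_kg^k$. The traces of agent 1 and of agent 2 give the two terms in
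$$F(w)=\sup_q\ \max\Big\{\max_a\bar g(a),\ -\langle x^K,\bar g\rangle\Big\}.\tag{4}$$
The first term is the usual weighted regret. Since $\max_a\bar g(a)\ge\langle x^K,\bar g\rangle$, the second term also penalizes *negative* regret.

**Theorem 3.3.** *For both classes $\mathcal C$, every responsive rule and every $K\ge1$,*
$$W_K^{\mathcal C}(\mathcal L)=2\,\mathcal R_K^{\mathcal C}(\mathcal L).$$
*The upper bound holds for every rule. The supremum is approached by games with rewards in $[-1,1]$ and positive transition probabilities, for any initial distribution.*

*Proof.* The map $A^k(a,b)\mapsto-A^k(b,a)$ takes traces to traces and exchanges the agents. We refer to this as symmetry.

*Upper bound.* In a normalized run, the advantages at each state form a trace. Given $w$, put $\tilde V=\sum_kw_kV^{\pi^k}$ and $\tilde A=\sum_kw_kA^{\pi^k}$. Since the weights sum to one, $\tilde A=r+\gamma P\tilde V-\tilde V$. Hence every policy pair $\pi$ satisfies
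$$V^\pi-\tilde V=(I-\gamma P_\pi)^{-1}\tilde A_\pi ,$$
where the subscript denotes averaging over $\pi$.

For $\pi=(\pi_1',\pi_2^K)$ we have $\tilde A_\pi\le F(w)$. By symmetry, $\tilde A_\pi\ge-F(w)$ for $\pi=(\pi_1^K,\pi_2')$. Thus $(1-\gamma)\,\text{D-gap}(\pi^K)\le2F(w)$.

*Lower bound.* There is nothing to prove unless $\mathcal R_K^{\mathcal C}(\mathcal L)>0$, so fix $0<\alpha<\mathcal R_K^{\mathcal C}(\mathcal L)$. Let $T=\{0,\dots,K-1,+,-\}$, where the two extra indices represent deviations. Put $v_k=0$, $v_+=\alpha$ and $v_-=-\alpha$.

Each block consists of a trace, with $p^k=(x^k,y^k)$, together with pairs $p^+=(a^*,y^K)$ and $p^-=(x^K,b^*)$ and arrays $A^\pm$. Unless specified, $A^\pm=0$ and the actions $a^*,b^*$ are arbitrary. We answer every balanced $\omega$.

**Case 1: $\omega_+=\omega_-=0$.** Choose $j<k$ with $\omega_j\omega_k\ne0$, and take a small $q$ from Definition 2.2. Feed agent 1 the vector $q$ in round $j$, the vector $-(\omega_j/\omega_k)q$ in round $k$, and zero otherwise. For this one-sided trace, the sum in (2) is the constant
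$$\omega_j\big(q(a)-\langle x^j,q\rangle\big)-\omega_j\big(q(a)-\langle x^k,q\rangle\big)=\omega_j\langle x^k-x^j,q\rangle .$$
It is negative if $\omega_j<0$. If $\omega_j>0$, use the symmetric trace.

**Case 2: exactly one of $\omega_\pm$ is nonzero.** By symmetry, suppose it is $\omega_+$. If $\omega_+<0$, the zero trace answers $\omega$.

Otherwise scale $\omega$ so that $\omega_+=1$. Then the weights $w_k=-\omega_k$ sum to one. Since $F(w)>\alpha$, there are a trace and an action $a^*$ such that $B=\sum_kw_kA^k$ satisfies $B(a^*,y^K)>\alpha$. Put $A^+=B-B(a^*,y^K)$. The sum in (2) is the constant $\alpha-B(a^*,y^K)<0$.

**Case 3: $\omega_+\omega_-\ne0$.** Take the zero trace and an action $a^*$ with $x^K(a^*)\le1/2$. Put
$$A^+=\frac{N}{\omega_+}\big(\mathbb 1\{a=a^*\}-1\big),\qquad A^-=-\frac{N}{\omega_-}\big(\mathbb 1\{a=a^*\}-x^K(a^*)\big).$$
The sum in (2) is at most $\langle\omega,v\rangle-N/2$, which is negative for large $N$.

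For the turn-based class, all these blocks are one-sided. Lemma 3.2 therefore gives a game in $\mathcal C$.

By induction on $k\le K$, the run at each state plays the pair $(x^k,y^k)$ of that state's trace. Indeed, if $\pi^j=p^j$ for all $j<k$, the advantages observed so far are those of the trace. So the run is normalized, and $p^+$ and $p^-$ are unilateral deviations from $\pi^K$. Consequently
$$(1-\gamma)\,\text{D-gap}(\pi^K)\ge2\alpha-2(1-\gamma)R.\tag{5}$$
Let $\gamma\to1$, and then let $\alpha\to\mathcal R_K^{\mathcal C}(\mathcal L)$. ∎

**Corollary 3.4.** *In the turn-based class, NPG with $\lambda_k=\sqrt{8\ln m/K}$ satisfies $W_K\le\sqrt{2\ln m/K}$. Every responsive rule satisfies $W_K\ge1/(2\sqrt K)$, and*
$$\lim_{m\to\infty}\ \liminf_{K\to\infty}\ \inf_{\mathcal L\text{ responsive}}\frac{W_K(\mathcal L)}{\sqrt{2\ln m/K}}=1.$$

In this sense optimism, momentum and adaptivity cannot improve on NPG, even in the leading constant.

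**The Effect of $\gamma$.** The lower bound takes $\gamma$ close to one, but for standard rules a polynomial horizon is enough.

**Proposition 3.5.** *Let $0<\mu\le1$. Suppose that for all $j<k<K$ and $\theta\in(0,1]$, some $q$ of range at most $\theta$ achieves $\langle x^k-x^j,q\rangle\ge\mu\theta^2$ in Definition 2.2. Then some game in $\mathcal C$ with $(1-\gamma)^{-1}\le\mathrm{poly}(K/\mu)$ has a normalized run with $(1-\gamma)\,\text{D-gap}(\pi^K)\ge\mathcal R_K^{\mathcal C}(\mathcal L)/2$.*

For NPG with constant step $\lambda\le1$, one can take $\mu$ proportional to $\lambda$.

### 3.3 Markov Potential Games

With simultaneous moves, an advantage array has an interaction term that neither agent observes. This term becomes visible once the opponent's policy changes. To keep (3) small, a rule must therefore stay almost constant, and then it cannot learn.

**Lemma 3.6.** *Let $m=2$, $\sigma\in\{\pm1\}$ and $0\le t\le K$. For every rule and all real weights $w_0,\dots,w_K$ summing to one,*
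$$\sup_{\text{traces of length }K+1}\ \max_a\sum_{k\le K}w_kA^k(a,y^t)\ge\frac1{60}.$$

**Theorem 3.7.** *Fix a responsive rule and $K\ge1$. For all $\gamma$ close to one, the following games exist. Each has rewards in $[-1,1]$, positive transition probabilities, and a run that is normalized for $K+1$ rounds.*

*(a) If $m=2$: a common-reward MPG, and also a zero-sum game, in which*
$$(1-\gamma)\,\text{NE-gap}(\pi^t)\ge1/61\qquad\text{for every }t\le K.$$

*(b) For any $m$: an MDP in which $(1-\gamma)\,\text{NE-gap}(\pi^t)\ge1/(5\sqrt{K+1})$ for every $t\le K$.*

**Discussion and Comparison.** Part (a) holds at every iterate, so it also bounds the averaged NE-gap studied in [1]. The games satisfy the exploration assumption of that paper. There is no conflict with its theorem, whose constants depend on the game. Part (a) shows that some such dependence is unavoidable for every responsive rule shared by the agents. Neither a single agent nor two opponents who take turns need it.

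### 3.4 The Case of a Fixed Game

We now consider infinite runs, without normalization or responsiveness. Let $\mathcal A=\{0,1\}$. Identify a mixed action with the probability $x$ of action 1, and an input $g$ with the difference $u=g(1)-g(0)$.

A matrix $G\in\mathbb R^{n\times n}$ is a *P-matrix* if all its principal minors are positive. Equivalently, every $z\ne0$ has an index $j$ with $z_j(Gz)_j>0$ [20, Theorem 3.3.4]. For $\beta\in\mathbb R^n$, $x\in[0,1]^n$ and $X=\operatorname{diag}(x)$, define
$$u(x)=(I-X+GX)^{-1}\beta,\qquad \operatorname{res}(x)=\max_j\max\{(1-x_j)u_j(x),\,-x_ju_j(x)\}.\tag{6}$$
The residual vanishes exactly when $z=Xu(x)$ solves the linear complementarity problem
$$z\ge0,\qquad Gz-\beta\ge0,\qquad z^\top(Gz-\beta)=0.$$
The *run of a rule on $(G,\beta)$* uses one copy of the rule per coordinate and gives copy $j$ the input $u_j(x^k)$.

**Theorem 3.8.** *Let $G$ be a P-matrix and $\beta\in\mathbb R^n$. For all $\gamma$ close to one, there are a finite turn-based zero-sum game and a surjection $j:\mathcal S\to\{1,\dots,n\}$ with the following property. Under every rule and in every round $k$, the mover at $s$ plays $x^k_{j(s)}$, where $x^k$ is the run on $(G,\beta)$.*

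*The rewards are bounded by $\|\beta\|_\infty$, and for a constant $c>0$ depending only on the game,*
$$c\operatorname{res}(x^k)\le\text{NE-gap}(\pi^k)\le\operatorname{res}(x^k)/(1-\gamma).$$
*A rule drives the NE-gap to zero in every two-action turn-based zero-sum game if and only if it drives the residual to zero for every P-matrix $G$ and every $\beta$.*

## 4 Non-Convergence Results

Both results concern finite turn-based zero-sum games with two actions and rewards in $[-1,1]$. The runs start from the uniform policy.

### 4.1 Constant Step Sizes

**Theorem 4.1.** *Consider a rule $x^{k+1}=f(x^k,u^k)$ with $x^0=1/2$. Suppose that $f$ is $C^1$ near $(1/2,0)$, that $f(x,0)=x$, and that $\partial_uf(1/2,0)>0$. For all $\gamma$ close to one, there is a game in which the run has period five and no iterate is a Nash equilibrium.*

This applies to NPG and to projected Q ascent with any fixed $\lambda>0$. In an MDP, both converge for every $\lambda$ and every $\gamma$ [13].

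### 4.2 Projected Q Ascent

In Theorem 4.1 the game depends on the step size. For projected methods, one game defeats all small step sizes. Let $\operatorname{clip}$ denote projection onto $[0,1]$.

**Theorem 4.2.** *For every $C\ge1$ there are a game and constants $\bar\lambda,\epsilon_0>0$ with the following property. Let $0<\lambda_k\le\bar\lambda$ and $\sum_k\lambda_k=\infty$. Consider any rule*
$$x^0=1/2,\qquad x^{k+1}=\operatorname{clip}(x^k+h^ku^k),$$
*where $h^k\in[\lambda_k,C\lambda_k]$ may depend on the inputs received so far. Then $\text{NE-gap}(\pi^k)\ge\epsilon_0$ for all $k$.*

Projected Q ascent is the case $C=1$, after rescaling its step size. In contrast, Appendix B shows that FTRL with $\lambda_k=(k+1)^{-1/2}$ converges in every turn-based zero-sum game. This includes the lazy form of Euclidean projection. The failure comes from discarding accumulated losses at the boundary of the simplex.

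## 5 Conclusion and Discussion

The worst case of independent policy optimization in zero-sum Markov games is exactly an adversarial regret. NPG is asymptotically optimal when the agents take turns. When they move simultaneously, no responsive rule has a game-independent rate, even if they share a reward.

The results cover deterministic rules that are shared by all states and agents and that observe only advantages. They do not cover separate critics, reward bonuses, visitation weights or private randomization. The games in Theorems 3.3 and 3.7 depend on $K$ and can be very large. Faster rates with game-dependent constants, such as those of [1, 10], remain possible. An exact formula at a fixed discount factor or a fixed number of states is left open.

## A Proofs for Section 3.1

**Proof of Lemma 3.1.** By compactness of the unit sphere, there are a finite subfamily of $\mathcal D$ and $\delta>0$ such that every unit vector $\omega$ has a member with $\langle\omega,d(a,b)\rangle\le-\delta$ for all $(a,b)$. Let $D\ge\delta$ bound the Euclidean norms $|d(a,b)|$ in this subfamily. Put
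$$R=D^2/\delta,\qquad\gamma_0=1-\delta/(4R).\tag{7}$$

Choose a finite subset $\mathcal S$ of the sphere of radius $R$ whose convex hull contains the ball of radius $R-\delta/4$. Let $d_s$ be the member associated with $s/R$. Then
$$|s+d_s(a,b)|^2\le R^2-2R\delta+D^2=R^2-R\delta\le(R-\delta/2)^2.$$
Since $R(R-\delta/2)<(R-\delta/4)^2$, the point $(s+d_s(a,b))/\gamma$ has norm less than $R-\delta/4$ for every $\gamma\ge\gamma_0$. It is therefore interior to the convex hull, and so is a convex combination of $\mathcal S$ with all weights positive. Fix one such combination for each point and use its weights as $P(\cdot|s,a,b)$. ∎

**Proof of Lemma 3.2.** Associate with each block the map
$$d(a,b)=\big(v_\tau+A^\tau(a,b)-A^0(a,b)\big)_{\tau\ne0}.$$
A nonzero vector in $\mathbb R^{T\setminus\{0\}}$ extends uniquely to a balanced $\omega$, and its inner product with $d(a,b)$ is the sum in (2). So Lemma 3.1 applies.

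Put $r(s,a,b)=A_s^0(a,b)$ and $V^\tau(s)=s_\tau+v_\tau/(1-\gamma)$, with the convention $s_0=0$. By (1),
$$r+\gamma PV^\tau-V^\tau=A_s^\tau\quad\text{at each state }s.$$
The right side has mean zero under $p_s^\tau$. Thus $V^\tau$ solves the Bellman equation of $p^\tau$, and $A_s^\tau$ is its advantage. Also $|s_\tau|\le R$. For a one-sided block, $r$ and $d_s$ depend on one agent's action only, and hence so does $P$. ∎

## B Proofs for Section 3.2

**Proof of Corollary 3.4.** *Lower bound.* Feed the rule $q^k(a)=(1+\varepsilon_{k,a})/2$, with independent uniform signs $\varepsilon_{k,a}$. Since $x^k$ is independent of $q^k$,
$$\mathbb E\max_a\bar g(a)=\tfrac12\,\mathbb E\max_a\sum_kw_k\varepsilon_{k,a}.$$
The right side is convex and permutation invariant in $w$. On the set $\sum_kw_k=1$, it is therefore minimized by uniform weights. Hence, for every $w$,
$$\sup_q\max_a\bar g(a)\ge\frac1{2K}\,\mathbb E\max_a\sum_{k<K}\varepsilon_{k,a}\ge\frac1{4\sqrt K}.\tag{8}$$
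For the last step, keep two actions and use Khintchine's inequality: a sum of $2K$ signs has expected modulus at least $\sqrt K$.

The expectation in (8) is asymptotic to $\sqrt{2K\ln m}$ as $K\to\infty$ and then $m\to\infty$ [19, proof of Theorem 3.7]. Theorem 3.3 now gives both lower bounds.

*Upper bound.* We treat FTRL in general. Let $\psi$ be continuous and strongly convex on the simplex, with minimum zero. Put
$$\vartheta^k=\sum_{j<k}\lambda_jg^j,\qquad\Psi(\vartheta)=\max_x\{\langle x,\vartheta\rangle-\psi(x)\},\qquad x^k=\nabla\Psi(\vartheta^k).$$
Convexity and $\langle x^k,g^k\rangle=0$ give $\Psi(\vartheta^{k+1})\ge\Psi(\vartheta^k)$. Since $\Psi(0)=0$,
$$\langle x^K,\vartheta^K\rangle=\Psi(\vartheta^K)+\psi(x^K)\ge0.$$
So the second term in (4) is nonpositive for $w_k\propto\lambda_k$.

For the first term, $\max_a\vartheta^K(a)\le\max\psi+\Psi(\vartheta^K)$. If the inputs have range at most $B$, smoothness of $\Psi$ gives $\Psi(\vartheta^K)=\mathcal O(B^2\sum_k\lambda_k^2)$.

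For NPG, $\psi$ is the relative entropy to the uniform distribution. Then $\max\psi=\ln m$, and Hoeffding's lemma gives $\Psi(\vartheta^K)\le B^2\sum_k\lambda_k^2/8$. The upper bound in Theorem 3.3 becomes
$$(1-\gamma)\,\text{D-gap}(\pi^K)\le\frac{2\big(\ln m+B^2\sum_{k<K}\lambda_k^2/8\big)}{\sum_{k<K}\lambda_k}.$$
Taking $B=1$ and the stated step size finishes the proof. ∎

In any fixed game $B$ is finite. The same estimates therefore prove the convergence of FTRL claimed in Section 4.2.

**Proof of Proposition 3.5.** Put $\alpha=\mathcal R_K^{\mathcal C}(\mathcal L)/2$ and $n=K+2$. By (8) and the choice $w=(1,0,\dots,0)$, we have $1/(8\sqrt K)\le\alpha\le1/2$.

Let $\omega$ be balanced with $|(\omega_\tau)_{\tau\ne0}|=1$, so that $\|\omega\|_1\le2n$. The *margin* of a block is the negative of the largest sum in (2). *Deleting* $\omega_\pm$ means adding it to $\omega_0$ and then setting it to zero. If $A^\pm=0$, this changes the margin by at most $2|\omega_\pm|$. Put $\delta_1=\mu/(256n^5)$ and $\delta_2=\alpha\delta_1/16$.

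- Suppose $|\omega_+|,|\omega_-|\le\delta_1/8$, and delete both. The largest and smallest remaining entries have modulus at least $1/(4n)$. Use their indices in Case 1, with $\theta=\min\{1,|\omega_k/\omega_j|\}\ge1/(8n^2)$. The margin is at least $\delta_1$, and hence at least $\delta_1/2$ for the original $\omega$.
- Otherwise, by symmetry, $|\omega_+|>\delta_1/8$. If $|\omega_-|\le\delta_2/4$, delete it and use Case 2, choosing $B(a^*,y^K)\ge3\alpha/2$ when $\omega_+>0$. The margin for the original $\omega$ is at least $\delta_2/2$, and the entries have modulus at most $16n/\delta_1$.
- In the remaining case, use Case 3 with $N=4$. The margin is at least one, and the entries have modulus at most $16/\delta_2$.

Thus $1/\delta$ and $D$ in (7) can be taken polynomial in $K/\mu$. Set $1-\gamma=\min\{\delta/(4R),\alpha/(2R)\}$ in (5). ∎

## C Proofs for Section 3.3

**Proof of Lemma 3.6.** Call the supremum $F$ and use the two-action notation of Section 3.4. For a sequence $u$ with $|u_k|\le1/5$, let $z^k$ be the outputs of the rule when it receives $u$. Put
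$$\Delta(u)=\sum_k|w_k|\,|z^t-z^k|,\qquad\bar u=\sum_kw_ku_k.$$

First consider the arrays
$$A^k(a,b)=(b-y^k)\big[\sigma u_k+c_k(a-x^k)\big],\qquad|c_k|\le4/5.$$
Their range is at most $|u_k|+|c_k|\le1$. Agent 1 receives zero and agent 2 receives $u_k$. Hence $y^k=z^k$, and neither agent's play depends on $(c_k)$. For each fixed $a$, choosing the signs of the $c_k$ gives
$$F\ge\sum_k|w_k|\,|z^t-z^k|\Big(\tfrac45|a-x^k|-\tfrac15\Big).$$
Averaging over $a\in\{0,1\}$ yields
$$\Delta(u)\le5F.\tag{9}$$

Next, the trace $A^k(a,b)=u_k(a-z^k)$ gives $F\ge\bar u(a-z^t)-\Delta(u)/5$. With (9),
$$\bar u(a-z^t)\le2F\qquad\text{for }a\in\{0,1\}.\tag{10}$$

Since $\sum_k|w_k|\ge1$, some index $j$ satisfies both $\sum_{k\le j}|w_k|\ge1/2$ and $\sum_{k\ge j}|w_k|\ge1/2$. Let $u^\pm_k=0$ for $k<j$ and $u_k^\pm=\pm\operatorname{sign}(w_k)/5$ for $k\ge j$. The corresponding outputs $z^k_\pm$ agree for $k\le j$. So (9) gives $|z_+^t-z_-^t|\le20F$.

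Also $\pm\bar u^\pm\ge1/10$, so (10) gives $1-z_+^t\le20F$ and $z_-^t\le20F$. Adding these three inequalities gives $1\le60F$. ∎

**Proof of Theorem 3.7.** For (a), fix $\sigma$ and $\alpha\in(1/61,1/60)$. Let $T$ consist of the rounds $0,\dots,K$ and extra indices $0^+,\dots,K^+$. A block consists of a trace, pairs $p^{t^+}=(a_t,y^t)$ with pure actions $a_t$, and arrays $A^{t^+}$, which are zero unless specified.

Let $v'$ equal $0$ on the rounds and $\alpha$ on the extra indices. Let $v''$ equal $k$ on round $k$ and $0$ on the extra indices. Each balanced $\omega$ falls into one of four cases.

1. *At least two extra entries are nonzero*, say at $\tau$ and $\tau'$. Take the zero trace, with action $a^*$ at $\tau$ and a different action at $\tau'$. Put $A^\tau=N(\mathbb 1\{a=a^*\}-1)/\omega_\tau$ and $A^{\tau'}=-N\mathbb 1\{a=a^*\}/\omega_{\tau'}$. For large $N$, this answers $\omega$ at $v'$.
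2. *Exactly one extra entry is nonzero*, say at $t^+$. Case 2 of Theorem 3.3, with $y^t$ in place of $y^K$, answers $\omega$ at $v'$. Lemma 3.6 supplies the required trace.
3. *All extra entries vanish, and $\omega_j<0$ and $\omega_k\ne0$ for some $j<k$.* The trace of agent 1 from Case 1 of Theorem 3.3 answers $\omega$ at $v'$.
4. *All extra entries vanish, and only the last nonzero entry is negative.* Then $\langle\omega,v''\rangle<0$. For the zero trace, the sum in (2) at $v'$ equals zero.

Consider the compact set of balanced unit vectors with $\langle\omega,v''\rangle\ge0$. Only cases 1–3 occur there. So finitely many blocks answer all of these vectors at $v'$ with a common positive margin. They still answer them at $v=v'+\varepsilon v''$ for all small $\varepsilon>0$.

For every other balanced unit vector, some block makes the sum in (2) nonpositive at $v'$, and hence negative at $v$. Thus Lemma 3.2 applies at $v$.

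As before, the run satisfies $\pi^t=p^t$ and is normalized. The policy $p^{t^+}$ is a deviation of agent 1 from $\pi^t$. Therefore, for every $t\le K$,
$$(1-\gamma)\,\text{NE-gap}(\pi^t)\ge\alpha-\varepsilon K-2(1-\gamma)R.$$
Choose $\varepsilon$ small, and then $\gamma$ close to one.

For (b), take $\alpha$ strictly between $1/(5\sqrt{K+1})$ and $1/(4\sqrt{K+1})$. In case 2, use (8) with $K+1$ rounds in place of Lemma 3.6. All arrays then depend only on $a$, so the game is an MDP. ∎

## D Proof for Section 3.4

**Proof of Theorem 3.8.** We first check that the inverse in (6) exists. Suppose $(I-X)u+GXu=0$, and put $z=Xu$. Then $z_j(Gz)_j=-x_j(1-x_j)u_j^2\le0$ for all $j$. Hence $z=0$, so $(I-X)u=0$ and $u=0$.

For each index $j$ and sign $\zeta\in\{\pm1\}$, consider a state whose mover is agent 1 if $\zeta=1$ and agent 2 if $\zeta=-1$. As functions of the mover's action, define
$$d(0)=-\zeta e_j,\qquad d(1)=-\zeta G^\top e_j,\qquad r(0)=0,\qquad r(1)=\zeta\beta_j.$$
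For every $\omega\ne0$ there is a $j$ such that $\omega_j$ and $(G\omega)_j$ have the same strict sign. So Lemma 3.1 applies. It gives a turn-based game whose states have labels $(j(s),\zeta(s))$.

Every index $j$ occurs as a label. Indeed, at a state maximizing $s_j$ we have $s_j>0$, so (1) makes the $j$th coordinate of $d_s(0)$ negative.

Suppose the mover at each state $s$ plays $x_{j(s)}$. Put $z=Xu(x)$ and $V(s)=\langle s,z\rangle$. By (1) and (6), at a state with label $(j,\zeta)$,
$$r+\gamma PV-V=\begin{cases}-\zeta x_ju_j&\text{for action }0,\\ \zeta(\beta-Gz)_j=\zeta(1-x_j)u_j&\text{for action }1.\end{cases}$$
This has mean zero under the mover's policy. So $V$ is the value function, and the mover receives the input $u_j(x)$. Induction on $k$ identifies the two runs.

The largest advantage of any mover is $\operatorname{res}(x)$, which gives the upper bound on the NE-gap. Deviating only at a state that attains it gains at least $\gamma p_{\min}\operatorname{res}(x)$, where $p_{\min}>0$ is the least transition probability. This proves the lower bound and the "only if" statement.

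For the "if" statement, we recall the reduction of [17, 18]. In a given turn-based game, let $r_a$ and $P_a$ be the rewards and transitions when every mover plays $a$. Let $Z$ be the diagonal matrix of the movers' signs. The affine map $V\mapsto z=Z(V-r_0-\gamma P_0V)$ is bijective, so we can write
$$Z(r_1+\gamma P_1V-V)=\beta-Gz.$$
For $V\ne0$, at a state maximizing $|V|$, both $(I-\gamma P_0)V$ and $(I-\gamma P_1)V$ have the strict sign of $V$. Thus $G$ is a P-matrix.

For the value function of a policy $x$, we have $z=Xu$ and $\beta-Gz=(I-X)u$, where $u$ is the vector of the movers' inputs. So the run in the game is the run on $(G,\beta)$, and its NE-gap is at most $\operatorname{res}(x^k)/(1-\gamma)$. ∎

## E Proofs for Section 4

**Proof of Theorem 4.1.** Let $T=\{0,\dots,4\}$ and $v=0$. We answer each balanced $\omega$ with a one-sided trace that returns to $1/2$ after five rounds.

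Define
$$\chi(a,b,c)=3abc-ab^2-bc^2-ca^2.$$
We claim that $\chi(\omega_i,\omega_j,\omega_k)\ne0$ for some $i<j<k$. If $\omega$ has a zero entry, take it together with two nonzero entries. Otherwise three entries have the same sign. By the inequality of arithmetic and geometric means, $\chi$ is nonzero on them unless they all equal some $a$. In that case take two of them and an entry $c\ne a$. In any order, this gives $\chi=-a(a-c)^2\ne0$.

Let $\nu\in\mathbb R^5$ be supported on these indices, with
$$(\nu_i,\nu_j,\nu_k)=(\omega_j-\omega_k,\ \omega_k-\omega_i,\ \omega_i-\omega_j).$$
Direct expansion gives
$$\sum_l\nu_l=0,\qquad\langle\omega,\nu\rangle=0,\qquad\sum_l\omega_l\nu_l\sum_{l'<l}\nu_{l'}=\chi(\omega_i,\omega_j,\omega_k)=:\chi_0 .$$
Put $\nu'=\omega/|\omega|^2$. For small $\varepsilon>0$ and $|t|\le1$, consider the closed path
$$x^0=1/2,\qquad x^{l+1}-x^l=\varepsilon(\nu_l+t\nu'_l).$$
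Write $f_u=\partial_uf(1/2,0)$. By the implicit function theorem, this path is produced by inputs
$$u^l=\varepsilon(\nu_l+t\nu_l')/f_u+o(\varepsilon),$$
which are continuous in $t$, with an error that is uniform in $t$.

Thus $(f_u/\varepsilon)\sum_l\omega_lu^l=t+o(1)$. By the intermediate value theorem, this vanishes for some $t=o(1)$. For that choice and both actions $a$,
$$\sum_l\omega_lu^l(a-x^l)=-\sum_l\omega_lu^l\big(x^l-\tfrac12\big)=-\frac{\varepsilon^2}{f_u}\big(\chi_0+o(1)\big)\ne0.$$
Assign the trace to agent 1 if this number is negative, and to agent 2 otherwise. It then answers $\omega$.

Lemma 3.2 gives a game whose run follows these traces, so $\pi^5=\pi^0$. The rule has no memory and the traces are nonconstant, so the period is five.

All iterates have full support, and all transition probabilities are positive. An equilibrium iterate would therefore have zero advantages at every state and be a fixed point. This is impossible on a nonconstant periodic orbit. ∎

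**Proof of Theorem 4.2.** Put
$$\theta=\frac1{128C},\qquad N=\frac C\theta,\qquad\kappa=72N,\qquad\bar\lambda=\frac1{C\kappa^3}.$$
Take indices modulo three. Let $(Jz)_j=z_{j-1}$ and $\Lambda=\operatorname{diag}(\theta,\theta,1)$. The principal minors of $I+\kappa J$ are $1$ and $1+\kappa^3$. So Theorem 3.8 applies to
$$G=\Lambda(I+\kappa J)\Lambda^{-1},\qquad\beta=-\Lambda\mathbf 1.$$
The inputs are $u(x)=\Lambda U$, where $U_j=-1-\kappa x_{j-1}U_{j-1}$. With $\xi=\kappa x$, the solution is
$$U_j=-\frac{1+\xi_{j-1}(\xi_{j-2}-1)}{E},\qquad E=1+\xi_1\xi_2\xi_3.\tag{11}$$

If $\operatorname{res}(x)=0$, then $x_jU_j\ge0$ for all $j$. This forces $U_j\le-1$ for all $j$, and hence $x=0$. By continuity and compactness, it suffices to prove that $\max_jx_j^k\ge1/8$ for every $k$.

Write the update as $x_j\mapsto\operatorname{clip}(x_j+h_jU_j)$, absorbing $\Lambda$ into the gains. In each round, any two gains have ratio at most $N$, and $h_1,h_2\le h_3/128$. Since $|EU_j|\le\kappa^2$, every unclipped move has size at most $1/\kappa$. In each phase below, the decreasing coordinate has $U_j\le-1/(1+\kappa^3)$. Each phase therefore ends in finite time, because $\sum_k\lambda_k=\infty$.

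Let $(\mathrm P_j)$ be the condition that $x_j\ge1/4$ and $x_{j-1}=0$.

*Start.* While $x_1,x_2\ge1/4$, equation (11) gives $-EU_3\ge\kappa^2/32$. So each move of $x_1$ or $x_2$ is at most one quarter of the unclipped decrease of $x_3$. These decreases total at most $1/2+1/\kappa<1$ by the time $x_3$ reaches zero. By induction, $x_1,x_2\ge1/4$ until then. Thus $(\mathrm P_1)$ is reached.

*First phase.* Start from $(\mathrm P_1)$. While $\xi_1\ge1$ and $x_3=0$,
$$U_1=-1,\qquad U_2=\xi_1-1\ge0,\qquad U_3<0.$$
Hence $x_3$ stays at zero, $x_1$ decreases, and $x_2$ does not decrease.

The steps taken while $x_1\ge1/8$ lower $x_1$ by at least $1/8$ in total. Their unclipped increments of $x_2$ therefore total at least $(\kappa/8-1)/(8N)\ge1$. So $x_2=1$ by the time $x_1<1/8$, and still $x_2=1$ at the first time that $\xi_1<1$.

*Second phase.* While $0<\xi_1<1$ and $x_2\ge1/2$, equation (11) gives
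$$-EU_1=1+\xi_3(\xi_2-1)\ge1+\xi_3\ge-EU_2.$$
So $x_1$ decreases, and $x_2$ loses at most $N$ times the unclipped decrease of $x_1$. By the time $x_1$ reaches zero, the total loss is at most $2N/\kappa<1/2$. By induction, $x_2\ge1/2$ throughout. Thus $(\mathrm P_2)$ is reached.

The two phases use only the bounds on gain ratios and move sizes, which are invariant under rotating the indices. They therefore repeat forever, passing from $(\mathrm P_j)$ to $(\mathrm P_{j+1})$. At every step, some coordinate is at least $1/8$. ∎
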